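\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\xen}{X^{\varepsilon,N}}
\newcommand{\xb}{\overline{X}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Spatio-temporal averaging for conductance-based models in three dimensions and application to calcium nanodomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a three-dimensional heat equation driven by $N$ well-separated ion channels of width $1/N$, which switch on a time scale $\e\to0$ at rates depending on the solution. If $\e N^2\to\theta\in(0,\infty]$, we prove convergence to a deterministic reaction-diffusion equation, for finite irreducible gating schemes with locally Lipschitz rates and without any smallness of the coupling. The same holds for $\theta=0$ under a monotonicity condition. In general the reaction term depends on $\theta$ and is not the usual averaged one. For $0<\theta<\infty$ it is the stationary current of one channel coupled to the heat equation on $\R^3$. Although the memory of this system decays only like $t^{-1/2}$, we show that it has a unique invariant measure for each value of the far field, and that its mean current is locally Lipschitz in this value.
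\end{abstract}

\section{Introduction}

The purpose of this article is to identify the limit of a hybrid model of ion channels in three space dimensions, when the number $N$ of channels tends to infinity and their switching time $\e$ tends to zero. The answer is governed by $\e N^2$. The classical reduced model, in which every channel is at equilibrium with the macroscopic field, can fail at all relative speeds, and we determine the equations which replace it.

The processes in question couple a parabolic equation to a population of finite-state gates whose jump rates depend on the solution. They are piecewise deterministic Markov processes in the sense of \cite{BR}. Laws of large numbers at fixed $\e$ were proved in \cite{Au,RTW}, and averaging at fixed $N$ in \cite{GT}; see \cite{QY} for recent work on deviations in a fast Markov environment. Genadot \cite{G} asked when the reduced model is justified if both parameters move together. For a one-dimensional axon carrying channels of width $1/N$ and weight $1/N$, he gave the sufficient condition $\e N^3\to0$.

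We keep this model and its scaling, and take the diffusion to be three-dimensional, as it is for intracellular calcium. On a cable, a channel changes the field at its own position by an amount of order $1/N$. In three dimensions the change is of order one. Each channel then sits in a \emph{nanodomain} of its own making, which relaxes in a time $N^{-2}$ and acts back on the gate.

This is the critical size in the homogenization of small holes \cite{CM}, also known from chemoreception \cite{BP}. For deterministic monotone reactions it leads to an implicitly defined effective term \cite{DGS}. For gates which switch independently of the field, the effect of the switching speed on a single target was computed in \cite{SSNM}, and effective boundary conditions were derived in \cite{LK,Co}. When the gate responds to the field, the domain model of \cite{SKR} postulates that the nanodomain follows the gate instantaneously. Compartment models and simulations \cite{MTS,RNWS} show that the calcium left behind after a closing can alter the gating substantially. To our knowledge, no macroscopic equation had been rigorously derived with this feedback.

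We prove convergence in probability, without a rate, whenever $\e N^2\to\theta\in(0,\infty]$ and the channels are well separated in a volume or on a surface. For $\theta=\infty$ the limit is a domain model. For $0<\theta<\infty$ the reaction term is the stationary current of a stochastic cell problem. The case $\theta=0$ is treated under a monotonicity condition, which says in particular that the averaged nanodomain has a single steady state.

The main difficulty is the ergodic theory of the cell problem. Once the field is eliminated, the gate is a chain with infinite memory, and the part of its history older than $t$ changes its rates by $O(t^{-1/2})$. This is the borderline of the uniqueness theory for such chains. In discrete time, uniqueness holds for square summable variations \cite{JO}, for variations $o(n^{-1/2})$ \cite{JOP}, and for logarithmic variations eventually below $cn^{-1/2}$ with $c<2$ \cite{BCJO}. It can fail for any smaller exponent \cite{BHS}. Here the constant is not small. We use instead the fact that the past acts linearly through the current. A square function estimate then shows that all stationary laws have bounded entropy with respect to one reference law, which guesses the missing past from its own running average. Uniqueness follows by a nucleation argument. A block coupling, in the spirit of \cite{JOP,BCJO}, then gives diffusive fluctuations and a locally Lipschitz reaction term, so that the limit equation is well posed.

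Section \ref{sec_res} contains the model and the results. In Section \ref{sec_app} we apply them to two-state calcium channels. The proofs are in Section \ref{sec_proofs}.

\section{The model and the main results}\label{sec_res}

Let $D\subset\R^3$ be open, possibly equal to $\R^3$. We write $e^{t\Delta_D}$ for the Dirichlet heat semigroup on $D$, $p_t$ for its kernel, $e^{t\Delta}$ for the heat semigroup on $\R^3$, and $(g,h)=\int gh$. A channel has a finite set of states $E$. The state $e$ has conductance $c_e\geq0$ and reversal value $v_e\in\R$.

\begin{assumption}\label{ass_gate}
For $e\neq e'$, the rate $a_{ee'}:\R\to\R_+$ is either identically zero, or positive and locally Lipschitz. The directed graph of the non-zero rates is strongly connected. The profile $\psi\in C_c^\infty(\R^3)$ is non-negative, is supported in the unit ball and has integral one.
\end{assumption}

\noindent The channels sit at points $z_i=z_i^N$, $1\leq i\leq N$, and we put $\phi_i=N^3\psi(N(\cdot-z_i))$. The process $(\xen,Y^1,\dots,Y^N)$ evolves as follows.
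\begin{itemize}
\item[a)] The field is the mild solution, started from $X_0$, of
\begin{equation}\label{model}
\partial_t\xen_t=\Delta_D\xen_t+\frac1N\sum_{i=1}^NJ^i_t\phi_i,\qquad J^i_t=c_{Y^i_t}(v_{Y^i_t}-V^i_t),\qquad V^i_t=(\xen_t,\phi_i).
\end{equation}
\item[b)] The gate $Y^i$ jumps from $e$ to $e'$ at rate $\e^{-1}a_{ee'}(V^i_t)$. The jumps are obtained by thinning independent Poisson measures, one for each channel and each transition. The initial states of the gates are arbitrary.
\end{itemize}

\begin{assumption}\label{ass_geo}
The function $X_0\in L^2(D)$ is deterministic, bounded and continuous. The points $z_i$ lie in a fixed compact subset of $D$, and $N^{-1}\sum_i\delta_{z_i}$ converges weakly to a measure $\rho$. There are $q\in(1,3]$ and $C$ such that
\begin{equation}\label{frost}
\#\{j\neq i:|z_j-z_i|\leq r\}\leq CNr^q\qquad\text{for all }N,\ i\text{ and }r>0.
\end{equation}
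\end{assumption}

\noindent Condition (\ref{frost}) holds with $q=3$ if the mutual distances are at least a constant times $N^{-1/3}$. It holds with $q=2$ for points of a compact smooth surface whose mutual distances are at least a constant times $N^{-1/2}$.

Let $\nu(\zeta)$ be the invariant law of the chain with rates $a_{ee'}(\zeta)$. The classical averaged current is
\[
f(\zeta)=\sum_{e\in E}\nu_e(\zeta)c_e(v_e-\zeta).
\]
To see what should replace it, look at $W_s(\xi)=\xen_{s/N^2}(z_i+\xi/N)$ and suppose that $\e N^2=\theta$. If the other channels only maintain a constant far field $u$, we obtain the \emph{cell process}
\begin{equation}\label{cell}
\partial_sW_s=\Delta W_s+J_s\psi\ \text{ on }\R^3,\qquad J_s=c_{Y_s}(v_{Y_s}-V_s),\qquad V_s=(W_s,\psi),
\end{equation}
where $Y$ jumps from $e$ to $e'$ at rate $\theta^{-1}a_{ee'}(V_s)$. The pair $(W,Y)$ is a Markov process on $(u+C_0(\R^3))\times E$, where $C_0(\R^3)$ is the space of continuous functions vanishing at infinity, with the uniform norm.

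\begin{theorem}\label{thm_cell}
Let Assumption \ref{ass_gate} hold and let $\theta\in(0,\infty)$.
\begin{itemize}
\item[a)] For every $u\in\R$, the cell process has exactly one invariant probability measure $\pi_u$.
\item[b)] The mean current $\Gamma_\theta(u)=\int c_y(v_y-(W,\psi))\,\pi_u({\rm d}W,{\rm d}y)$ is a locally Lipschitz function of $u$, with at most linear growth.
\item[c)] For every $R$ there is $C$ such that, for the stationary process, ${\rm Var}(\int_0^tJ_s\dd s)\leq Ct$ for all $t\geq0$ and $|u|\leq R$.
\end{itemize}
\end{theorem}

\noindent We also need reaction terms for the two extreme values of $\theta$. Put
\[
k(t)=(e^{t\Delta}\psi,\psi),\qquad K(t)=\int_t^\infty k(s)\dd s,\qquad\kappa=K(0)\in(0,\infty).
\]
A gate held in the state $e$ eventually sees the value $\zeta_e(u)=(u+\kappa c_ev_e)/(1+\kappa c_e)$. Let $\tilde\nu(u)$ be the invariant law of the chain with rates $a_{ee'}(\zeta_e(u))$, and set
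\[
\Gamma_\infty(u)=\sum_{e\in E}\tilde\nu_e(u)\frac{c_e(v_e-u)}{1+\kappa c_e}.
\]
The next assumption is used only when $\theta=0$.

\begin{assumption}\label{ass_mono}
The map $\zeta\mapsto\zeta-\kappa f(\zeta)$ is an increasing bijection of $\R$, and its inverse $\zeta_*$ is locally Lipschitz.
\end{assumption}

\noindent In that case we set $\Gamma_0(u)=f(\zeta_*(u))$. The functions $\Gamma_\infty$ and $\Gamma_0$ are locally Lipschitz with at most linear growth; for the latter, note that $\zeta_*(u)$ is a convex combination of $u$ and the $v_e$.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{ass_gate} and \ref{ass_geo} hold. Let $N\to\infty$ and $\e=\e_N\to0$ with $\e N^2\to\theta\in[0,\infty]$. If $\theta=0$, let Assumption \ref{ass_mono} hold as well. For every $T>0$, the equation $\partial_t\xb=\Delta_D\xb+\Gamma_\theta(\xb)\rho$, understood as
\begin{equation}\label{limit}
\xb_t=e^{t\Delta_D}X_0+\int_0^t\!\!\int p_{t-s}(\cdot,z)\,\Gamma_\theta(\xb_s(z))\,\rho({\rm d}z)\dd s,
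\end{equation}
has a unique bounded continuous solution on $[0,T]\times D$, and
\[
\forall\delta>0\qquad\lim_{N\to\infty}\PP\Big(\sup_{t\in[0,T]}\|\xen_t-\xb_t\|_{L^2(D)}\geq\delta\Big)=0.
\]
\end{theorem}

\section{Application to calcium signalling}\label{sec_app}

\subsection{Two-state calcium channels}

Interpret $\xen$ as the calcium concentration in the cytosol, and $v$ as the concentration in a store which is connected to the cytosol by the channels. Take $E=\{0,1\}$ with $c_0=0$, $c_1=c>0$ and $v_1=v$. Then
\[
f(\zeta)=\frac{a_{01}(\zeta)}{a_{01}(\zeta)+a_{10}(\zeta)}\,c(v-\zeta),\qquad
\Gamma_\infty(u)=\frac{a_{01}(u)}{a_{01}(u)+a_{10}(\zeta_1(u))}\,\frac{c(v-u)}{1+\kappa c}.
\]
Thus, for $N^{-2}\ll\e\ll1$, openings respond to the bulk concentration and closings to the concentration at the open pore. This is the mechanism postulated in \cite{SKR}. For $\e$ of order $N^{-2}$, a closed channel still feels the calcium which it released earlier, and the full cell process is needed.

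In calcium-induced calcium release, $a_{01}$ increases steeply, and the equation $\zeta=u+\kappa f(\zeta)$ may have several solutions. The nanodomain of an infinitely fast gate then has several steady states. Theorem \ref{thm_cell} shows that this multiplicity disappears at every $\theta\in(0,\infty)$, however strong the feedback. For such channels the regime $\e N^2\to0$ is not covered by our results.

\subsection{Dependence of the limit on the relative speed}

When the rates are positive constants, everything can be computed. Put $\lambda=a_{01}+a_{10}$, $p=a_{01}/\lambda$ and $m=\Gamma_\theta(u)$. Since the current vanishes in the closed state, the stationary cell process satisfies
\[
\EE[1_{\{Y_t=1\}}J_{t-r}]=m\big(p+(1-p)e^{-\lambda r/\theta}\big).
\]
We insert $V_t=(e^{t\Delta}W_0,\psi)+\int_0^tk(r)J_{t-r}\dd r$ in $m=c\,\EE[1_{\{Y_t=1\}}(v-V_t)]$ and let $t\to\infty$. This gives
\begin{equation}\label{twostate}
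\Gamma_\theta(u)=c^{\rm eff}_\theta(v-u),\qquad c^{\rm eff}_\theta=\frac{pc}{1+cp\kappa+c(1-p)\int_0^\infty e^{-\lambda r/\theta}k(r)\dd r},
\end{equation}
the analogue of the gated rate constant of \cite{SSNM}. Assumption \ref{ass_mono} holds, and the limits of (\ref{twostate}) at $\theta=0$ and $\theta=\infty$ are $\Gamma_0$ and $\Gamma_\infty$.

\begin{corollary}
Consider two-state channels with constant positive rates, under Assumptions \ref{ass_gate} and \ref{ass_geo}, with $X_0=0$ and $v\neq0$. Let $\e_N\to0$. Then $\xen$ converges in probability in $C([0,T],L^2(D))$ if and only if $\e_NN^2$ converges in $[0,\infty]$. The limit is never the solution of the classical equation $\partial_tX=\Delta_DX+f(X)\rho$.
\end{corollary}

\begin{proof}
The coefficient $c^{\rm eff}_\theta$ is strictly decreasing on $[0,\infty]$, and smaller than the coefficient $pc$ of $f$. Different coefficients give different solutions of (\ref{limit}), because $v-\xb_s$ has a strict constant sign for small $s$. It remains to apply Theorem \ref{thm_main} along subsequences.
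\end{proof}

\section{Proofs}\label{sec_proofs}

From $k(t)=(2\pi)^{-3}\int e^{-t|\xi|^2}|\hat\psi(\xi)|^2\dd\xi$ we see that $k$ is smooth, positive, decreasing and log-convex on $[0,\infty)$, and that
\begin{equation}\label{kernel}
k(t)\leq C(1+t)^{-3/2},\quad|k'(t)|\leq C(1+t)^{-5/2},\quad K(t)\asymp(1+t)^{-1/2},\quad k*K\leq CK.
\end{equation}
Here $*$ is the convolution on $[0,\infty)$. The value of $C$ may change from line to line.

\subsection{Proof of Theorem \ref{thm_cell}}

We fix $\theta$ and $R$. Constants are uniform in $|u|\leq R$, except in Steps 4 and 5, where $u$ is fixed. The proof has seven steps.

\noindent\textbf{Step 1:} Compare two channels which receive different inputs.\\
\textbf{Step 2:} Reduce the state space to a compact set.\\
\textbf{Step 3:} Bound the entropy of time-averaged laws with respect to one reference law.\\
\textbf{Step 4:} Deduce that long time averages are close to one of finitely many values.\\
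\textbf{Step 5:} Show that there is only one such value, which proves a).\\
\textbf{Step 6:} Couple two copies of the process over increasing scales.\\
\textbf{Step 7:} Deduce c) and b).

\medskip\noindent\textbf{Step 1: Comparison estimates.} A \emph{gate path} is a right-continuous $E$-valued path with finitely many jumps on bounded intervals. Given a gate path $Y$ and a locally bounded measurable \emph{input} $U$, the linear Volterra equation
\begin{equation}\label{volterra}
V=U+k*J,\qquad J=c_Y(v_Y-V)
\end{equation}
has a unique solution. The positivity of resolvents of log-convex kernels is classical \cite{GLS}. We include the short argument.

\begin{proposition}\label{prop_res}
Let $c(\cdot)\geq0$ be bounded and measurable, and let $r(t,s)$, $t\geq s$, solve
\[
r(t,s)+\int_s^tk(t-\sigma)c(\sigma)r(\sigma,s)\dd\sigma=k(t-s).
\]
Then $0<r(t,s)\leq k(t-s)$. Consequently, uniformly in the gate path,
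\begin{equation}\label{apriori}
|V_t|+|J_t|\leq C\big(1+\sup_{s\leq t}|U_s|\big),
\end{equation}
and two inputs $U,U'$ with the same gate path give
\begin{equation}\label{compare}
|V-V'|+|J-J'|\leq C\big(|U-U'|+k*|U-U'|\big).
\end{equation}
\end{proposition}

\begin{proof}
The function $y(t)=r(t,s)/k(t-s)$ satisfies $y(s)=1$ and, almost everywhere,
\[
y'(t)+k(0)c(t)y(t)=-\int_s^t\partial_t\Big[\frac{k(t-\sigma)}{k(t-s)}\Big]c(\sigma)r(\sigma,s)\dd\sigma.
\]
Since $k'/k$ is non-decreasing, the right-hand side is non-negative up to the first zero of $y$. Hence there is no such zero. So $r>0$, and then $r\leq k$.

The solution of $w+k*(cw)=h$ is $w_t=h_t-\int_0^tr(t,s)c(s)h_s\dd s$, so that $|w|\leq|h|+\|c\|_\infty k*|h|$. We apply this with $c=c_Y$, first to $w=V-U$ and $h=k*(c_Y(v_Y-U))$, then to $w=V-V'$ and $h=U-U'$.
\end{proof}

Now let the gate jump at the rates $\theta^{-1}a_{ee'}(V_t)$. We allow the input to be a non-anticipating functional of the gate path, bounded by a fixed constant. By (\ref{apriori}), the non-zero rates are bounded above and below. In particular,
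\begin{equation}\label{steer}
\PP(Y_1=e)\geq1/C\qquad\text{for every }e\in E.
\end{equation}
We write $\Ent_L$ for the relative entropy of two laws of gate paths restricted to $[0,L]$.

\begin{proposition}\label{prop_gir}
Let $P,P'$ be the laws on $[0,L]$ of the gate with inputs $U,U'$ and the same initial state. Put $d=\|U-U'\|_{L^2(0,L)}$. Then $\Ent_L(P|P')\leq C\int d^2\dd P$. If the inputs are deterministic, then
\begin{equation}\label{chi}
\int\Big(\frac{{\rm d}P}{{\rm d}P'}\Big)^2\dd P'\leq e^{Cd^2}.
\end{equation}
In that case a maximal coupling of $P$ and $P'$ fails with probability at most $Cd$, and succeeds with probability at least $(1+e^{Cd^2})^{-1}$.
\end{proposition}

\begin{proof}
Let $\lambda_e(t)$ and $\lambda_e'(t)$ be the rates of an allowed jump to $e$, computed along the same path. By (\ref{compare}) and Young's inequality,
\[
I:=\int_0^L\sum_e\frac{(\lambda_e-\lambda'_e)^2}{\lambda'_e}\dd t\leq Cd^2.
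\]
The density $g={\rm d}P/{\rm d}P'$ is the product of the ratios $\lambda_e/\lambda_e'$ at the jumps, multiplied by $\exp(-\int_0^L\sum_e(\lambda_e-\lambda'_e)\dd t)$. The entropy bound follows from $\lambda\log(\lambda/\lambda')-\lambda+\lambda'\leq(\lambda-\lambda')^2/\lambda'$. Moreover $g^2e^{-I}$ is the density associated with the rates $\lambda_e^2/\lambda_e'$, which gives (\ref{chi}). The last two claims follow from the Cauchy--Schwarz inequality, applied respectively to $|g-1|$ and to $g\leq(g\wedge1)^{1/2}(g+g^2)^{1/2}$.
\end{proof}

\noindent\textbf{Step 2: A compact state space.} We write $x=(W,y)$ for a state, $x_t=(W_t,Y_t)$ for the cell process, and $\PP^x$ for the law of its gate path. The process solves (\ref{volterra}) with the input $U^x_s=(e^{s\Delta}W,\psi)$, and Duhamel's formula gives
\begin{equation}\label{shift}
U^{x_t}_s=U^x_{t+s}+\int_0^tk(s+r)J_{t-r}\dd r.
\end{equation}
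Let $\cS_u$ be the closure of the set of states obtained from the constant profile $u$ by following some gate path for a finite time. This set is stable under the dynamics. The profiles in question have the form $u+\int_0^\infty j_re^{r\Delta}\psi\dd r$ with $|j|\leq C$. As $r\mapsto e^{r\Delta}\psi$ is Bochner integrable in $C_0(\R^3)$, the set $\cS_u$ is compact. For $x,x'\in\cS_u$ following the same gate path, (\ref{kernel}), (\ref{compare}) and $\|e^{r\Delta}\psi\|_\infty\leq C(1+r)^{-3/2}$ yield
\begin{equation}\label{forget}
|U^x_t-u|+|J_t-J'_t|+\|W_t-W'_t\|_\infty\leq CK(t).
\end{equation}

By (\ref{compare}), any two profiles following the same gate path stay within $C\|W_0-W_0'\|_\infty$ of each other. Thus $u\mapsto\cS_u$ is continuous for the Hausdorff distance, and $\cS=\bigcup_{|u|\leq R}\cS_u$ is compact. By Proposition \ref{prop_gir}, $x\mapsto\PP^x(B)$ is continuous on $\cS$ for each event $B$ with finite time horizon, and the process is Feller on $\cS$. The Krylov--Bogoliubov argument gives the following fact.
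\begin{itemize}
\item[(KB)] If $x^n\in\cS_{u_n}$, $u_n\to u$ and $t_n\to\infty$, then every weak limit point of $t_n^{-1}\int_0^{t_n}\PP^{x^n}(x_t\in\cdot)\dd t$ is an invariant measure on $\cS_u$.
\end{itemize}
In particular invariant measures exist. If $W_0\in u+C_0(\R^3)$, then $e^{t\Delta}W_0\to u$ uniformly, so the distance from $x_t$ to $\cS_u$ tends to zero by (\ref{compare}). All invariant measures are therefore carried by $\cS_u$.

\medskip\noindent\textbf{Step 3: A reference law.} Given a gate path $Y$, let $x^\circ_t$ and $J^\circ_t$ be the state and the current obtained by following it from the constant profile $u$. Let $\QQ$ be the law of the gate with uniform initial state and input
\[
\widehat U_s(Y)=u+\frac{K(s)}s\int_0^sJ^\circ_r(Y)\dd r.
\]
Under $\QQ$, the current before time zero is replaced by the average current observed so far. We denote by $\overline\PP^x_L$ the law of $Y_{t+\cdot}$ under $\PP^x$, where $t$ is independent and uniform on $[0,L]$.

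\begin{proposition}\label{prop_ent}
For $x\in\cS_u$ and $L,\Lambda\geq1$, we have $\Ent_{\Lambda L}(\overline\PP^x_L|\QQ)\leq C(1+\log\Lambda)$.
\end{proposition}

\begin{proof}
By convexity, the Markov property and Proposition \ref{prop_gir}, the entropy is at most
\[
\log|E|+\frac CL\,\EE^x\int_0^L\!\!\int_0^{\Lambda L}|U^{x_t}_s-\widehat U_s(Y_{t+\cdot})|^2\dd s\dd t.
\]
The integrand is at most $CK(s)^2$, so the ranges $s\leq1$ and $s\geq L$ contribute at most $C(1+\log\Lambda)$. Put $j=J1_{[0,2L]}$, extended by zero to $\R$, and
\[
\mathcal E_s(t)=\int_0^\infty k(s+r)j_{t-r}\dd r-\frac{K(s)}s\int_0^sj_{t+r}\dd r.
\]
For $1\leq s\leq L$ and $0\leq t\leq L$, (\ref{shift}) and (\ref{forget}) give
\[
U^{x_t}_s-\widehat U_s(Y_{t+\cdot})=\mathcal E_s(t)+O\big(K(t+s)+s^{-1}\big).
\]
The square of the error term has integral $O(L)$ over this range. The map $j\mapsto\mathcal E_s$ has the Fourier multiplier
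\[
\mu_s(\omega)=\int_0^\infty k(s+r)e^{-i\omega r}\dd r-\frac{K(s)}s\int_0^se^{i\omega r}\dd r,
\]
which vanishes at $\omega=0$. If $s|\omega|\leq1$, then
\[
|\mu_s(\omega)|\leq C\int_0^\infty r^{-3/2}\min(2,|\omega|r)\dd r+K(s)s|\omega|\leq C|\omega|^{1/2}.
\]
If $s|\omega|\geq1$, an integration by parts gives $|\mu_s(\omega)|\leq Cs^{-3/2}|\omega|^{-1}$. Hence $\int_1^\infty|\mu_s(\omega)|^2\dd s\leq C$ for all $\omega$. By Plancherel's theorem, $\int_1^\infty\|\mathcal E_s\|_{L^2(\R)}^2\dd s\leq C\|j\|^2_{L^2(\R)}\leq CL$.
\end{proof}

\noindent\textbf{Step 4: Finitely many time averages.} Fix $u$ and $F\in C(\cS_u)$, and put $\Phi_s(Y)=\int_0^sF(x^\circ_r)\dd r$. By (\ref{forget}) and uniform continuity, there is a non-decreasing function $\varpi(s)=o(s)$ such that, for every initial state in $\cS_u$ and every gate path,
\begin{equation}\label{restart}
\Big|\int_t^{t+s}F(x_r)\dd r-\Phi_s(Y_{t+\cdot})\Big|\leq\varpi(s)\qquad(s,t\geq0).
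\end{equation}
Let $\cM$ be the set of values $\pi(F)$, where $\pi$ ranges over the ergodic invariant measures, and let $G_m=\{\Phi_s/s\to m\}$.

If $\pi$ is invariant, then $\PP^\pi=\int\overline\PP^x_L\,\pi({\rm d}x)$. We apply Proposition \ref{prop_ent} with $\Lambda=1$ and let $L\to\infty$. This shows that the entropy of $\PP^\pi$ with respect to $\QQ$ on the whole half-line is at most $C$. If $\pi$ is ergodic and $\pi(F)=m$, then $\PP^\pi(G_m)=1$, and therefore $\QQ(G_m)\geq e^{-C}$. The sets $G_m$ are disjoint, so $\cM$ is finite. By ergodic decomposition, $G=\bigcup_{m\in\cM}G_m$ has full $\PP^\pi$-measure for every invariant $\pi$.

Fix $\eta>0$. We say that the interval $[t,t+L]$ has \emph{type} $m\in\cM$ if
\[
\sup_{s\leq L}|\Phi_s(Y_{t+\cdot})-ms|\leq\eta L.
\]

\begin{proposition}\label{prop_type}
As $L\to\infty$, $\sup_{x\in\cS_u}\PP^x([0,L]\text{ has no type})\to0$.
\end{proposition}

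\begin{proof}
Let $x^n\in\cS_u$ and $L_n\to\infty$. It suffices to prove convergence along a subsequence. Put $\Lambda=1+8\|F\|_\infty/\eta$ and
\[
B_n=\Big\{\sup_{s\leq L_n}|\Phi_s-ms|>\eta L_n/2\ \text{ for all }m\in\cM\Big\}.
\]
For large $n$, $t\leq L_n/\Lambda$ and $s\leq L_n$, (\ref{restart}) gives $|\Phi_s(Y)-\Phi_s(Y_{t+\cdot})|\leq2\|F\|_\infty t+\varpi(L_n)\leq\eta L_n/2$. The probability to be estimated is thus at most $\overline\PP^{x^n}_{L_n/\Lambda}(B_n)$.

Let $g_n$ be the density of $\overline\PP^{x^n}_{L_n/\Lambda}$ with respect to $\QQ$ on $[0,L_n]$. By Proposition \ref{prop_ent}, the $g_n$ are uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(\QQ)$ to some $g$. Testing against events with finite horizon and using (KB), we find $g\QQ=\PP^\pi$ for an invariant $\pi$. Hence $\int_{G^c}g_n\dd\QQ\to\PP^\pi(G^c)=0$. On the other hand, a path in $G$ belongs to only finitely many $B_n$. So $\QQ(B_n\cap G)\to0$, and $\int_{B_n\cap G}g_n\dd\QQ\to0$ by uniform integrability.
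\end{proof}

\noindent\textbf{Step 5: Uniqueness.} Suppose that $\cM$ has at least two elements, and let $20\eta$ be the smallest distance between them. Let $I\subset I'$ be intervals of types $m$ and $m'$, with $|I'|\leq3|I|$. By (\ref{restart}), $|m-m'|\,|I|\leq7\eta|I|+3\varpi(3|I|)$. Hence $m=m'$ when $I$ is long enough.

Fix $m\in\cM$ and an ergodic $\pi$ with $\pi(F)=m$. Choose an integer $L_0$ so large that, for lengths $L\geq L_0$, the preceding remark applies and the supremum in Proposition \ref{prop_type} is at most $1/200$. We also require that $\PP^\pi([0,L_0]\text{ has type }m)\geq0.99$. For $L=2^jL_0$, define
\[
O_L=\{x\in\cS_u:\PP^x([0,L]\text{ has type }m)>0.9\},\qquad h(L)=\sup_{x\in\cS_u}\EE^x\inf\{n\in\mathbb N:x_n\in O_L\}.
\]

We first show that $h(L_0)<\infty$. The set $O'$ of states for which $\PP^x([0,L_0]\text{ has type }m)\geq0.95$ satisfies $\pi(O')\geq0.8$. By (\ref{forget}) and uniform continuity, there is an integer $\ell$ such that, for two states following the same gate path, $x'_\ell\in O'$ implies $x_\ell\in O_{L_0}$. By invariance, there is $x'$ with $\PP^{x'}(x_\ell\in O')\geq0.8$. Let $B$ be the corresponding set of gate paths on $[0,\ell]$. From any initial state, the gate is in the state of $x'$ at time $1$ with probability at least $1/C$, by (\ref{steer}). By (\ref{chi}), it then follows a path of $B$ with probability bounded below. So $\inf_x\PP^x(x_{\ell+1}\in O_{L_0})>0$, and $h(L_0)<\infty$.

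Next let $x\in O_L$. If $[0,L]$ has type $m$, and both $[0,3L]$ and $[L,3L]$ have a type, then $[L,3L]$ has type $m$. Therefore
\[
0.1\;\PP^x\big([0,L]\text{ has type }m,\ x_L\notin O_{2L}\big)\leq\PP^x\big([0,L]\text{ has type }m,\ [L,3L]\text{ does not}\big)\leq0.01.
\]
It follows that $\PP^x(x_L\in O_{2L})\geq3/4$. Repeating the trial after each failure, we get $h(2L)\leq\frac43(h(L)+L)$. Thus $h(L)\leq CL$ for all $L=2^jL_0$.

By Markov's inequality, under any initial law, $[0,(2C+1)L]$ contains an interval of length $L$ and type $m$ with probability at least $0.45$. If the initial law is ergodic with a mean different from $m$, this probability tends to zero by Birkhoff's theorem and (\ref{restart}). This is a contradiction. So $\cM$ is a single point for every $F$, which proves a).

\medskip\noindent\textbf{Step 6: A coupling estimate.} Write $\Gamma=\Gamma_\theta$. By compactness and uniqueness, $u\mapsto\pi_u$ is weakly continuous, so $\Gamma$ is continuous. For $x\in\cS_u$, put
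\[
Z_t=\int_0^t(J_s-\Gamma(u))\dd s,\qquad b_t(x)=\EE^xZ_t,
\]
and define
\[
\beta(t)=\sup_{x\in\cS}|b_t(x)|,\qquad A(t)=\sqrt t+\sup_{s\leq t,\ x\in\cS}(\EE^xZ_s^2)^{1/2}.
\]
By (KB), $\beta(t)=o(t)$. The function $A$ is non-decreasing and subadditive, and $\beta\leq A$. If $x,x'\in\cS_u$ have the same gate state, then
\begin{equation}\label{blip}
|b_s(x)-b_s(x')|\leq CA(n)\,d\quad\text{for }s\leq n,\qquad d=\|U^x-U^{x'}\|_{L^2(0,n)}.
\end{equation}
Indeed, this is trivial if $d\geq1$. Otherwise, changing the initial state along a fixed gate path changes $Z_s$ by at most $C\sqrt n\,d$, by (\ref{compare}). Changing the law of the path then changes the expectation by at most $A(n)(e^{Cd^2}-1)^{1/2}$, by (\ref{chi}).

Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{proposition}\label{prop_coup}
There are $\alpha\in(0,1/4]$ and $n_0$ with the following property. Put $\delta_n=n^{-\alpha/2}\beta(n^{\alpha/2})+2n^{-\alpha/8}$. If $n\geq n_0$, $\sqrt n\leq\ell\leq n$ and $0<t_0\leq n^2$, then for every initial law on $\cS_u$,
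\begin{equation}\label{key}
\|b_n(x_{t_0})\|_2\leq CA(\ell)+CA(n)\Big(\delta_n\sqrt{\log(1+n/\ell)}+\sqrt{n/t_0}\Big).
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{forget}) and Proposition \ref{prop_gir}, there is $C_1>0$ such that two states of $\cS_u$ with the same gate state can be coupled to follow the same gate path for a time $\lambda\geq2$, with probability at least $\lambda^{-C_1}$. We take $\alpha=1/(4C_1+4)$, and choose $\ell_0\in[n^\alpha,2n^\alpha)$ such that $\ell/\ell_0$ is a power of two. We may assume that $t_0\geq C_2n$ for a large constant $C_2$, since (\ref{key}) is trivial otherwise.

\emph{Regular trajectories.} A trajectory is \emph{regular up to time $t$} if $|Z_{s'}-Z_s|\leq\delta_n(s'-s)$ whenever $0\leq s$ and $s+n^\alpha\leq s'\leq t$. Cut time into blocks of length $n^{\alpha/2}$. On each block, the conditional mean of the increment of $Z$ is at most $\beta(n^{\alpha/2})$ in absolute value. We apply Azuma's inequality to the centred increments over $j\geq n^{\alpha/2}-2$ consecutive blocks. Their sum exceeds $n^{-\alpha/8}$ times the total length, in absolute value, with probability at most $2\exp(-jn^{-\alpha/4}/C)$. The two incomplete blocks of an interval contribute $O(n^{\alpha/2})$. By a union bound, for large $n$ a trajectory is regular up to time $2n^2$ with probability at least $1-n^{-2}$.

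\emph{Agreement of the gates makes the inputs close.} Consider two trajectories in $\cS_u$ which are regular up to a time $t\geq t_0$. Suppose that their gates agree on $[t-\lambda,t]$, where $\lambda\geq\ell_0$. Put $\Xi(r)=\int_{t-r}^t(J_s-J'_s)\dd s$. By (\ref{forget}), $|\Xi(r)|\leq Cr\lambda^{-1/2}$ for $r\leq\lambda$. By regularity, $|\Xi(r)|\leq2\delta_nr$ for $\lambda\leq r\leq t$. An integration by parts in (\ref{shift}) gives
\begin{align*}
|U^{x_t}_s-U^{x'_t}_s|&\leq Ct^{-1/2}+\int_0^t|k'(s+r)|\,|\Xi(r)|\dd r\\
&\leq C\Big(t_0^{-1/2}+\lambda^{-1/2}(1+s)^{-1/2}+\delta_n(\lambda+s)^{-1/2}\Big).
\end{align*}
Since $\log(1+n)/\ell_0\leq\delta_n^2$ for large $n$, we obtain
\begin{equation}\label{close}
\|U^{x_t}-U^{x'_t}\|_{L^2(0,\lambda')}\leq C\Big(\delta_n\sqrt{\log(1+\lambda'/\lambda)}+\sqrt{n/t_0}\Big)\qquad(\lambda\leq\lambda'\leq n).
\end{equation}

\emph{The coupling.} Let $x'$ be a copy with initial law $\pi_u$, independent of $x$ up to time $t_0$. From then on we make successive attempts, each made of blocks.
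\begin{itemize}
\item The first block has length $1$. The copies run independently, and the block succeeds if the gates agree at its end.
\item The next blocks have lengths $\ell_0,\ell_0,2\ell_0,4\ell_0,\dots,\ell/2$. On each of them the two gate paths are maximally coupled, given the past. The block succeeds if the paths coincide.
\end{itemize}
After a failed block a new attempt starts. The \emph{level} of an attempt is the total length of its successful blocks after the first one. We stop at the first end of a block $\tau$ at which the level is $\ell$, or one trajectory is no longer regular, or $\tau\geq t_0+n/2$. Afterwards the copies run independently. Note that $\tau\leq t_0+n$. Given the joint past at the end of any block, each copy is a cell process started from its current state.

Suppose that the level is $\lambda\geq\ell_0$ and that we have not stopped. By (\ref{close}) with $\lambda'=\lambda$ and Proposition \ref{prop_gir}, the next block succeeds with probability at least $3/4$, provided that $n_0$ and $C_2$ are large. Let $\tilde h(\lambda)$ be the supremum, over the pasts at the start of an attempt, of the expected time needed to reach level $\lambda$ or to stop. Then
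\[
\tilde h(\ell_0)\leq C\ell_0^{C_1+1}\leq Cn^{1/4},\qquad\tilde h(2\lambda)\leq\tfrac43(\tilde h(\lambda)+\lambda).
\]
As $4/3<\sqrt2$, this gives $\tilde h(\ell)\leq2\ell+C\sqrt\ell\,n^{1/4}\leq C\ell$. Writing $\EE_0$ and $\PP_0$ for conditioning on the joint past at time $t_0$, we have shown that $\EE_0(\tau-t_0)\leq C\ell$.

\emph{The contribution before $\tau$.} Put $\chi=\ell^{-1}\int_0^\ell b_s\dd s$. The identity $b_{t+s}(x)=b_t(x)+\EE^xb_s(x_t)$ shows that the additive functional
\[
Z_t+\chi(x_t)-\chi(x_0)-\frac1\ell\int_0^tb_\ell(x_s)\dd s
\]
has mean zero from every initial state. Summing its increments over the blocks, we get
\[
|\EE_0(Z_\tau-Z_{t_0})|\leq2A(\ell)+\ell^{-1}A(\ell)\,\EE_0(\tau-t_0)\leq CA(\ell),
\]
and likewise for the second copy.

\emph{Conclusion.} For both copies, $b_n(x_{t_0})=\EE_0[Z_\tau-Z_{t_0}+b_{t_0+n-\tau}(x_\tau)]$. Let $B$ be the event that one of the trajectories is not regular up to time $2n^2$. If $B$ does not occur and $\tau<t_0+n/2$, then level $\ell$ was reached. We can then apply (\ref{blip}), and (\ref{close}) with $\lambda=\ell$ and $\lambda'=n$. The event $\{\tau\geq t_0+n/2\}$ has conditional probability at most $C\ell/n$, and $A(n)\ell/n\leq2A(\ell)$ by subadditivity. Hence $|b_n(x_{t_0})-b_n(x'_{t_0})|$ is bounded by the right-hand side of (\ref{key}) plus $2A(n)\PP_0(B)$. Moreover $\|\PP_0(B)\|_2\leq\PP(B)^{1/2}\leq2/n\leq\delta_n$. Finally, $b_n(x'_{t_0})$ is centred and independent of $x_{t_0}$, so $\|b_n(x_{t_0})\|_2\leq\|b_n(x_{t_0})-b_n(x'_{t_0})\|_2$.
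\end{proof}

\noindent\textbf{Step 7: Variance and Lipschitz bounds.} Let $M\geq2$ be an integer. For $s\leq Mn$, cut $[0,s]$ into blocks of length $n$ and a remainder. The increments of $Z$ over the blocks, minus their conditional means $b_n(x_{in})$, are orthogonal. Therefore
\[
\|Z_s\|_2\leq(\sqrt M+2)A(n)+\sum_{i=1}^{M-1}\|b_n(x_{in})\|_2.
\]
We apply (\ref{key}) with $\ell=n/M$. Since $\delta_n\to0$, for all $n$ large enough in terms of $M$,
\[
A(Mn)\leq C\sqrt M\,A(n)+CM\,A(n/M),
\]
where $C$ does not depend on $M$. Given $\gamma>1/2$, choose $M$ such that $CM^{1/2-\gamma}+CM^{1-2\gamma}\leq1$. An induction along the powers of $M$ gives $A(n)\leq C_\gamma n^\gamma$ for $n\geq1$.

With $\gamma=3/4$, this shows that $\delta_n\leq Cn^{-\alpha/8}$. We now take $\gamma=1/2+\alpha/32$, and apply (\ref{key}) to the stationary process with $\ell=\sqrt n$ and $t_0=n^2$. We obtain $\|b_n\|_{L^2(\pi_u)}\leq Cn^{1/2-\alpha/16}$. Let $\sigma(t)=\|Z_t\|_2$ for the stationary process. As in the dyadic argument of \cite{PU}, orthogonality gives
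\[
\sigma(2n)\leq\sqrt2\,\sigma(n)+\|b_n\|_{L^2(\pi_u)}.
\]
So $\sigma(2^j)\leq C2^{j/2}$. By binary expansion, and since $\sigma(t)\leq Ct$ for $t\leq1$, we get $\sigma(t)\leq C\sqrt t$. This proves c).

We turn to b). Linear growth follows from (\ref{apriori}). Let $u\neq u'$ be in $[-R,R]$, and put $m=\Gamma(u)$, $m'=\Gamma(u')$ and $n=|u-u'|^{-2}$. We may assume that $n\geq2$. Integrate by parts in (\ref{shift}) for the stationary process and let $t\to\infty$. This yields
\[
\Big(\int|U^x_s-u-mK(s)|^2\,\pi_u({\rm d}x)\Big)^{1/2}\leq\int_0^\infty|k'(s+r)|\,\sigma(r)\dd r\leq\frac C{1+s}.
\]
Fix $e\in E$. By (\ref{steer}), $\pi_u(y=e)\geq1/C$. So there is $x\in\cS_u$ with gate state $e$ such that
\[
\|U^x-u-mK\|_{L^2(0,\infty)}\leq C,\qquad\EE^xZ_n^2\leq Cn.
\]
Choose $x'\in\cS_{u'}$ in the same way. Then $d=\|U^x-U^{x'}\|_{L^2(0,n)}\leq C+C|m-m'|\sqrt{\log n}$. Let $Z_n$ and $Z'_n$ be computed from $x$ and $x'$ along the same gate path. By (\ref{compare}),
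\[
n|m-m'|\leq|Z_n|+|Z'_n|+C\sqrt n\,d.
\]
We take the expectation under $\PP^x$ and use (\ref{chi}) for the term $|Z_n'|$. The result is
\[
|m-m'|\leq Cn^{-1/2}e^{Cd^2}\leq C|u-u'|^{1-C|m-m'|^2}.
\]
Since $\Gamma$ is uniformly continuous on $[-R,R]$, this first gives $|m-m'|\leq C|u-u'|^{1/2}$ when $|u-u'|$ is small. Then $|m-m'|^2\log n$ is bounded, and the same inequality gives $|m-m'|\leq C|u-u'|$. Theorem \ref{thm_cell} is proved.\qed

\subsection{Proof of Theorem \ref{thm_main}}

We write $\Gamma=\Gamma_\theta$, $\theta_N=\e N^2$ and $\varsigma=(3-q)/2\in[0,1)$. We take $N$ large, and all estimates are made on $[0,T+1]$. There are three steps.

\noindent\textbf{Step 1:} Write each channel in the form (\ref{volterra}), with a slowly varying input $U^i$.\\
\textbf{Step 2:} Replace the current $J^i$ by $\Gamma(U^i)$ in time integrals.\\
\textbf{Step 3:} Close the equation with Gronwall's lemma.

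\medskip\noindent\textbf{Step 1: The inputs.} Define $g_{ij}(t)=(e^{t\Delta_D}\phi_j,\phi_i)$ for $j\neq i$, and $g_{ii}(t)=((e^{t\Delta_D}-e^{t\Delta})\phi_i,\phi_i)$. Put
\begin{equation}\label{input}
U^i_t=(e^{t\Delta_D}X_0,\phi_i)+\frac1N\sum_{j=1}^N\int_0^tg_{ij}(t-s)J^j_s\dd s.
\end{equation}
Since $N^{-1}(e^{t\Delta}\phi_i,\phi_i)=N^2k(N^2t)$, the mild form of (\ref{model}) gives
\[
V^i_t=U^i_t+\int_0^tN^2k(N^2(t-s))J^i_s\dd s.
\]
This is (\ref{volterra}) in the time variable $N^2t$.

The kernel $p_t$ is bounded by the free heat kernel, and their difference is bounded on compact subsets of $D\times D$, uniformly in $t$. So $|g_{ii}|\leq C$. By (\ref{frost}), $|z_i-z_j|\geq(CN)^{-1/q}\geq4/N$ for $j\neq i$, and hence $g_{ij}(t)\leq Ct^{-3/2}e^{-|z_i-z_j|^2/(16t)}$. Condition (\ref{frost}) also implies that every ball of radius $r$ has $\rho$-measure at most $Cr^q$. Summing over annuli, we get
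\begin{equation}\label{sing}
\max_i\frac1N\sum_j|g_{ij}(t)|+\sup_{\xi\in D}\int p_t(\xi,z)\,\rho({\rm d}z)\leq Ct^{-\varsigma}.
\end{equation}

We shall use Gronwall's lemma with a weakly singular kernel \cite[Lemma 7.1.1]{He}: if $y\geq0$ is bounded and $y(t)\leq y_0+C\int_0^t(t-s)^{-\varsigma}y(s)\dd s$ on a bounded interval, then $y\leq C'y_0$ there. Since $\Gamma$ is locally Lipschitz with linear growth, (\ref{sing}), Picard iteration and this lemma give existence and uniqueness for (\ref{limit}).

By (\ref{apriori}), (\ref{input}) and (\ref{sing}), the lemma applies to $y(t)=\max_i\sup_{s\leq t}|U^i_s|$. So $U^i$, $V^i$ and $J^i$ are bounded by a deterministic constant, independent of $i$, $N$ and $\e$. In (\ref{input}), the times with $t-s\leq\eta$ contribute at most $C\eta^{1-\varsigma}$, and the $g_{ij}$ are uniformly Lipschitz on $[\eta,T+1]$. Hence the $U^i$ have a common deterministic modulus of continuity $\omega$, which we take bounded and non-decreasing.

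\medskip\noindent\textbf{Step 2: Local averaging.} Put $R^i_t=\int_0^t(J^i_s-\Gamma(U^i_s))\dd s$. We claim that
\begin{equation}\label{average}
\max_i\EE\sup_{t\leq T}|R^i_t|\longrightarrow0.
\end{equation}
The $R^i$ are uniformly Lipschitz, so it is enough to treat a fixed $t$. Let $(\mathcal F_t)$ be the filtration of the system. If $\xi$ is a bounded adapted process and $|\EE[\int_t^{t+h}\xi_s\dd s\,|\,\mathcal F_t]|\leq\eta h$ for all $t$, then the orthogonality of martingale increments gives
\begin{equation}\label{block}
\EE\Big|\int_t^{t'}\xi_s\dd s\Big|\leq\eta(t'-t)+C\big(h+\sqrt{h(t'-t)}\big).
\end{equation}
We use this with $h=L\e$, letting first $N$ and then $L$ tend to infinity. The $o(\cdot)$ terms below are deterministic, and uniform in $i$ and $t$ for fixed $L$.

Fix $i$ and $t$, condition on $\mathcal F_t$, and put $u=U^i_t$. Let $x\in\cS_u$ be the state obtained from the constant profile $u$ by following the gate path $Y^i_{\cdot/N^2}$ for the time $N^2t$. Let $V^\circ_s$, $s\geq0$, be the value of $V$ obtained by continuing from $x$ along the same path. By (\ref{compare}) and dominated convergence,
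\begin{equation}\label{freeze}
\sup_{0\leq r\leq h}|V^i_{t+r}-V^\circ_{N^2r}|\leq C\omega(h)+C\int_0^\infty k(s)\,\omega(h+s/N^2)\dd s=o(1).
\end{equation}
In each regime we compare $Y^i$ on $[t,t+h]$ with another gate, started in the same state and driven by the same Poisson measures. The probability that the two gates separate is at most the expected integral, up to their separation, of the total difference between their rates.

\emph{Case $0<\theta<\infty$.} We compare with the cell process started from $x$ and accelerated by $N^2$. As long as the gates agree, its rates are $N^2\theta^{-1}a_{ee'}(V^\circ_{N^2r})$. By (\ref{freeze}), they differ from those of $Y^i$ by $o(1/\e)$. The gates thus agree on the whole block with probability $1-o(1)$. So (\ref{block}) applies to $\xi=J^i-\Gamma(U^i)$ with $\eta=\beta(L\theta)/(L\theta)+o(1)$, and (\ref{average}) follows.

\emph{Case $\theta=\infty$.} For a gate held in the state $e$, the input $u+K(s)c_e(v_e-\zeta_e(u))$ produces the constant solution $V=\zeta_e(u)$ of (\ref{volterra}). By (\ref{compare}) and (\ref{forget}), it follows that $|V^\circ_s-\zeta_e(u)|\leq CK(s-s_0)$ if the gate has been in the state $e$ since the time $s_0$. The expected number of jumps in the block is at most $CL$. With (\ref{freeze}), this gives
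\[
\EE\Big[\int_t^{t+h}|V^i_s-\zeta_{Y^i_s}(u)|\dd s\,\Big|\,\mathcal F_t\Big]\leq o(\e)+C(1+L)N^{-2}\sqrt{L\theta_N}=o(\e).
\]
Hence $Y^i$ agrees on the block, with probability $1-o(1)$, with the Markov chain with rates $\e^{-1}a_{ee'}(\zeta_e(u))$. The expected occupation frequencies of this chain are within $C/L$ of $\tilde\nu(u)$. Since $c_e(v_e-\zeta_e(u))=c_e(v_e-u)/(1+\kappa c_e)$, we can apply (\ref{block}) to $\xi=J^i-\Gamma_\infty(U^i)$ with $\eta=C/L+o(1)$. This proves (\ref{average}).

\emph{Case $\theta=0$.} The function $V^\circ$ is uniformly Lipschitz, because $k'$ is integrable. As $N^2h=L\theta_N\to0$, (\ref{freeze}) shows that $V^i$ varies by $o(1)$ on the block. We compare with the Markov chain with the frozen rates $\e^{-1}a_{ee'}(V^i_t)$. Then (\ref{block}) applies to $\xi=J^i-f(V^i)$ with $\eta=C/L+o(1)$. Consequently the integrals of $\xi$ over intervals of fixed length tend to zero in $L^1$. So do its integrals over intervals of length $O(N^{-2})$, after multiplication by $N^2$.

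It remains to show that $V^i_t-\zeta_*(U^i_t)\to0$ in probability, for each $t>0$ and each sequence $i=i_N$. The processes $s\mapsto(U^i,V^i)_{(t+s/N^2)_+}$, $s\leq0$, are bounded and equicontinuous, and therefore tight for locally uniform convergence. By the previous paragraph and the integrability of $k$, every limit in law has the form $(u,V)$, where $u$ is constant in time, $V$ is bounded, and
\[
V_s=u+\int_0^\infty k(r)f(V_{s-r})\dd r\qquad(s\leq0).
\]
Choose $\lambda>0$ such that $\zeta\mapsto f(\zeta)+\lambda\zeta$ is non-decreasing on a compact interval containing the range of $V$. Let $r_\lambda$ solve $r_\lambda+\lambda k*r_\lambda=k$. By Proposition \ref{prop_res}, $0<r_\lambda\leq k$, and its integral is $\kappa/(1+\lambda\kappa)$. The equation for $V$ can be rewritten as
\[
V_s-u=\int_0^\infty r_\lambda(r)\big[f(V_{s-r})+\lambda(V_{s-r}-u)\big]\dd r.
\]
For $V^+=\sup V$, this gives $(1+\lambda\kappa)(V^+-u)\leq\kappa[f(V^+)+\lambda(V^+-u)]$, that is, $V^+-\kappa f(V^+)\leq u$. By Assumption \ref{ass_mono}, $V^+\leq\zeta_*(u)$. In the same way, $\inf V\geq\zeta_*(u)$. So $V\equiv\zeta_*(u)$, and (\ref{average}) follows by dominated convergence.

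\medskip\noindent\textbf{Step 3: Conclusion.} We decompose the current as
\begin{equation}\label{split}
J^j_s=\dot R^j_s+\big[\Gamma(U^j_s)-\Gamma(\xb_s(z_j))\big]+\Gamma(\xb_s(z_j)),
\end{equation}
insert this in (\ref{input}), and subtract (\ref{limit}) evaluated at $z_i$. The difference of the terms containing $X_0$ tends to zero uniformly.

For the first and third terms of (\ref{split}), we discard the times with $t-s\leq\eta$, at a cost $C\eta^{1-\varsigma}$ by (\ref{sing}). On the remaining times, an integration by parts and (\ref{average}) show that the first term has a vanishing contribution in $L^1$. On the same times, $g_{ij}(t-s)-p_{t-s}(z_i,z_j)\to0$ uniformly for $j\neq i$, and the index $j=i$ contributes $O(1/N)$. The functions $z\mapsto p_{t-s}(z_i,z)\Gamma(\xb_s(z))$ are bounded and equicontinuous on the compact set containing the channels. By the weak convergence of the empirical measures, the contribution of the third term differs from the corresponding integral in (\ref{limit}) by $o(1)$.

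Therefore $y_N(t)=\max_i\EE|U^i_t-\xb_t(z_i)|$ satisfies
\[
y_N(t)\leq o(1)+C\int_0^t(t-s)^{-\varsigma}y_N(s)\dd s,
\]
uniformly in $t\leq T$. Here we used the local Lipschitz property of $\Gamma$ for the second term of (\ref{split}). By Gronwall's lemma, $\sup_{t\leq T}y_N(t)\to0$.

Finally,
\[
\xen_t-\xb_t=\int_0^te^{(t-s)\Delta_D}\Big(\frac1N\sum_jJ^j_s\phi_j-\Gamma(\xb_s)\rho\Big)\dd s.
\]
The operator $e^{r\Delta_D}$ maps finite measures to $L^2(D)$ with norm at most $Cr^{-3/4}$. The times with $t-s\leq\eta$ thus contribute at most $C\eta^{1/4}$. For $r\in[\eta,T]$ and $z$ in a compact subset of $D$, the map $(r,z)\mapsto p_r(\cdot,z)\in L^2(D)$ is continuous and has a bounded derivative in $r$. We use (\ref{split}) once more on the remaining times. After taking the supremum in $t\leq T$ and the expectation, its three terms are controlled by (\ref{average}), by $\int_0^Ty_N(s)\dd s$ and by the convergence of the empirical measures, respectively. Letting $N\to\infty$ and then $\eta\to0$, we obtain
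\[
\EE\sup_{t\leq T}\|\xen_t-\xb_t\|_{L^2(D)}\longrightarrow0.
\]
Theorem \ref{thm_main} is proved.\qed

\end{document}
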